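\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Geom}{\mathrm{Geom}}

\begin{document}
\mainmatter
\title{A Nearly Lossless Quasi-Polynomial Black-Box Transformation to Truthfulness in Expectation for Covering Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Nearly Lossless Black-Box Transformation for Covering Environments}
\institute{}
\maketitle

\begin{abstract}
Without a prior, the known ways of making an approximation algorithm truthful at almost no loss require special structure, such as a linear programming relaxation, an FPTAS, or symmetry. We show that no such structure is needed in \emph{covering} environments, where each agent has one private cost, is either selected or not, and every superset of a feasible set is feasible. For $n$ agents and any $\eps>0$, we transform any deterministic $\alpha$-approximation algorithm into a truthful-in-expectation mechanism whose expected cost is at most $(1+\eps)\alpha$ times the optimum at every input. The transformation only queries the algorithm, and it runs in time $\exp((\log n+1/\eps)^{O(1)})$. Covering environments are the complements of binary downward-closed environments. In the latter, given membership queries, we preserve any worst-case welfare guarantee up to $\eps$ times the sum of the values.
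\end{abstract}

\section{Introduction}

A buyer who wants to build a network from links owned by different sellers faces two difficulties. Finding the cheapest adequate set of links is usually intractable, and the sellers may lie about their costs. Approximation algorithms address the first difficulty and the VCG mechanism addresses the second, but VCG requires exact optimization. Algorithmic mechanism design \cite{NR01} asks whether the two difficulties together are worse than the first alone. The most convincing way to show that they are not is a \emph{black-box transformation}, which uses an arbitrary algorithm as a subroutine and produces a truthful mechanism with the same guarantee.

For Bayesian incentive compatibility and expected welfare, such transformations exist \cite{HL10}. For dominant strategies and worst-case guarantees, Chawla, Immorlica and Lucier \cite{CIL12} showed that a polynomial loss is unavoidable in general single-parameter environments, even if truthfulness is required only in expectation. Their construction gives the transformation no freedom to modify an allocation. Suksompong \cite{Suk17} asked what happens when the feasibility set is known to be downward-closed, so that service can always be withheld. He showed that preserving the algorithm's welfare at each individual input remains impossible in general, and left largely open whether its approximation ratio can be preserved.

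The same freedom is present in procurement, where it is always feasible to buy from more sellers. Indeed, a family of sets is downward-closed exactly when the family of complements is closed under taking supersets, and maximizing the value of the agents who are served is the same as minimizing the value of those who are not. The two objectives differ once we approximate them. In this paper we show that for the minimization objective, the approximation ratio of an arbitrary algorithm can be preserved almost exactly by a truthful-in-expectation mechanism that runs in quasi-polynomial time.

\subsection{Our results}

All of our results are prior-free and concern binary allocations. The given algorithm is deterministic and may be queried at any nonnegative input.

Our main result (Theorem~\ref{thm:cover}) is a transformation that turns any $\alpha$-approximation algorithm for a covering environment into a truthful-in-expectation $(1+\eps)\alpha$-approximation mechanism, in time $\exp((\log n+1/\eps)^{O(1)})$. It is given neither the feasibility set nor $\alpha$. Thus, within quasi-polynomial time, truthfulness in expectation costs at most a factor of $1+\eps$ for every problem in this class. For example, when each edge of a graph is owned by a different agent, we obtain ratio $\ln4+\eps$ for Steiner tree from \cite{BGRS13,TZ22} and ratio $1.5+\eps$ for weighted tree augmentation from \cite{TZ22}. The best truthful ratio for Steiner tree that we know of is essentially $2$, attained in polynomial time \cite{GP05}.

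The result follows from a more general one: the transformation preserves, up to a factor of $1+\eps$, every linear upper bound on the algorithm's cost (Theorem~\ref{thm:general}). In a downward-closed environment with membership queries, this gives expected welfare at least $\OPT/\alpha-\eps\sum_iv_i$ for arbitrary positive values $v_i$ (Theorem~\ref{thm:welfare}). Table~\ref{table:summary} places these results among earlier ones.

\begin{table}[t]
\centering
\begin{tabular}{|p{3.3cm}|p{1.5cm}|p{2.6cm}|p{4cm}|}
\hline
Environment & Objective & Time & Loss in the guarantee\\ \hline
General & Welfare & Polynomial & A polynomial factor is unavoidable \cite{CIL12}\\ \hline
Symmetric & Welfare & Polynomial & Factor $1+\eps$ \cite{HWZ11}\\ \hline
Binary, downward-closed & Welfare & Polynomial & Factor $O(\log(v_{\max}/v_{\min}))$ \cite{BLP09}\\ \hline
Binary, covering & Cost & Quasi-polynomial & Factor $1+\eps$ (Theorem~\ref{thm:cover})\\ \hline
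Binary, downward-closed; membership queries & Welfare & Quasi-polynomial & Additive $\eps\sum_iv_i$ (Theorem~\ref{thm:welfare})\\ \hline
\end{tabular}
\smallskip
\caption{Prior-free transformations of arbitrary approximation algorithms into mechanisms that are truthful at least in expectation, for single-parameter agents and fixed $\eps$.}
\label{table:summary}
\end{table}

In Section~\ref{sec:local}, we improve the algorithm for a polylogarithmic number of rounds and show that, after smoothing, the result is almost monotone under small changes of a bid. In Section~\ref{sec:positive}, we extend this to arbitrary changes and make monotonicity exact.

The exponent in the running time is very large, and we have not tried to reduce it. We do not obtain polynomial time or universal truthfulness. We also do not settle whether the multiplicative \emph{welfare} ratio can be preserved in all downward-closed environments; Section~\ref{sec:dc} explains where the argument stops.

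\subsection{Related work}

Nearly lossless prior-free transformations are known for special kinds of algorithms. Lavi and Swamy \cite{LS11} handle packing algorithms whose guarantee is relative to a linear program. Briest et al.\ \cite{BKV11} and Dughmi and Roughgarden \cite{DR14} handle problems with pseudopolynomial algorithms or an FPTAS. On the covering side, Minooei and Swamy \cite{MS12} transform facility location algorithms that have an additional Lagrangian property. Several of these results allow multi-parameter agents, which ours do not.

With priors, Gergatsouli et al.\ \cite{GLT19} prove polynomial lower bounds in downward-closed environments for maximal-in-distributional-range mechanisms and for a single additive buyer. Banihashem et al.\ \cite{BHL26} show that a truthful-in-expectation transformation needs $\exp(n^{\Omega(1)})$ queries to preserve expected welfare up to a small additive constant, even under downward closure.

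We borrow several ideas. Nisan and Ronen \cite{NR07} observed that a profitable lie against a VCG-based mechanism can be used to improve its algorithm, and the ironing of Hartline and Lucier \cite{HL10} exploits non-monotonicity in a similar way when a prior is known. Random perturbation of the input appears in \cite{DR14,BKS15}, and strongly convex regularization in \cite{DHKN21}. We also use two standard tools: the decrease of free energy under Glauber dynamics \cite{Gla63}, and online gradient descent \cite{SM10}. The new ingredient is a way to carry out the improvement for many agents at once without knowing the distribution from which the input was drawn.

\section{Preliminaries}

There are $n$ agents, and we identify sets of agents with vectors in $\{0,1\}^n$. A \emph{covering environment} is a nonempty family $\F\subseteq\{0,1\}^n$ that is closed under taking supersets. We assume $\emptyset\notin\F$, since otherwise nobody needs to be selected. Agent $i$ has a private cost $c_i>0$ for being selected, and $\OPT(c)=\min_{S\in\F}c\cdot S$.

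\paragraph{Algorithms} An \emph{algorithm} is a map $\A:\mathbb{R}_{\ge0}^n\to\F$. It is an \emph{$\alpha$-approximation} if $w\cdot\A(w)\le\alpha\,\OPT(w)$ for all $w$. A vector $b$ is a \emph{majorant} of $\A$ if $w\cdot\A(w)\le w\cdot b$ for all $w\ge0$. Majorants are nonnegative. If $\A$ is an $\alpha$-approximation, then $\alpha S$ is a majorant for every $S\in\F$.

\paragraph{Transformations} A \emph{transformation} $\T$ is a randomized procedure that receives $c$, queries $\A$, and outputs a member of $\F$. The resulting allocation rule is $\T(\A)$. Running times are expected times, with queries and elementary operations on real numbers counted as single steps.

\paragraph{Mechanisms} An allocation rule is \emph{monotone} if, for each $i$ and $c_{-i}$, the probability $y_i(c)$ of selecting $i$ is nonincreasing in $c_i$. These are exactly the rules that can be made truthful in expectation by payments \cite{Mye81,AT01}. One may pay $c_iy_i(c)+\int_{c_i}^\infty y_i(t,c_{-i})\,dt$ whenever the integral is finite.

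\paragraph{Bottlenecks} The \emph{bottleneck} $\beta(w)$ is the least $t$ for which $\{i:w_i\le t\}\in\F$, and $\{i:w_i\le\beta(w)\}$ is the \emph{threshold set}. This set costs at most $n\beta(w)$, while $\OPT(w)\ge\beta(w)$. Let $\beta_i(w)\in[\beta(w),\infty]$ be the bottleneck when agent $i$ may not be used. It does not depend on $w_i$.

Bottlenecks can be computed with membership queries to $\F$. An $\alpha$-approximation answers such queries, because $S\in\F$ if and only if $\A(\one-S)\subseteq S$. Given membership queries, we can replace $\A(w)$ by the threshold set whenever that set is cheaper, and every majorant remains a majorant. Hence \emph{from now on $\A$ is an $n$-approximation}.

\paragraph{Tools} Entropy $H$ is measured in nats. We use the chain rule and the data processing inequality for relative entropy, as well as Pinsker's inequality \cite{CT06}. In particular, if a distribution has relative entropy $R$ with respect to a product distribution with $N$ factors, then the total variation distances between corresponding marginals sum to at most $\sqrt{NR/2}$. A sign with mean $h$ has entropy at least $\ln2-h^2$, and a bit with mean at most $\sigma$ has entropy at most $2\sqrt\sigma$. Finally, projected gradient descent with adaptive step sizes has the following guarantee.

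\begin{lemma}[\cite{SM10}; see also \cite{Ora19}]\label{lem:learner}
There is an efficient deterministic \emph{learner} that, having seen real numbers $g_1,\dots,g_{j-1}$, outputs $d_j\in[0,1]$, such that for every sequence, every $m$ and every $d\in[0,1]$,
\[
\sum_{j\le m}d_jg_j\ \ge\ d\sum_{j\le m}g_j-\Big(2\sum_{j\le m}g_j^2\Big)^{1/2}.
\]
\end{lemma}

\section{Local Monotonicity}\label{sec:local}

In this section, we construct a rule for which a small increase in an agent's cost rarely increases the agent's allocation.

Let $\Lambda\ge\ln n$ be an integer larger than a sufficiently large absolute constant. All constants hidden by $O(\cdot)$ are absolute. Put
\begin{gather*}
\kappa=\Lambda^{-3},\qquad \ell=\Lambda^{32},\qquad \sigma=\Lambda^{-200},\qquad a=\Lambda^{-400},\\
\gamma=a^2\Lambda^6,\qquad T=a^{-5},\qquad \tau=e^{-20\Lambda}.
\end{gather*}
We measure costs on a logarithmic lattice: the point $z\in\Z^n$ stands for the costs $w_i(z)=e^{az_i}$. For the analysis, fix a majorant $b$ and write $M(z)=w(z)\cdot b$. The construction does not depend on $b$.

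\subsection{Rules and noise}

For a map $x:\Z^n\to\mathrm{conv}(\F)$, define its \emph{adjusted allocation} and its \emph{score} by
\[
p_i(z)=x_i(z)^{1/(1-\kappa)},\qquad f(z)=w(z)\cdot p(z).
\]
We call $x$ a \emph{rule} if $f(z)\le w(z)\cdot\A(w(z))$ for all $z$. Every rule satisfies $f\le M$, and $x^0(z)=\A(w(z))$ is a rule.

The adjustment changes little. Distinguishing whether $x_i\ge\tau$, we have
\begin{equation}\label{eq:distort}
x_i\le\tau^{-2\kappa}p_i+\tau\le e^{1/\Lambda}p_i+\tau.
\end{equation}
Its purpose is to reward averaging. If two allocations have adjusted versions $p$ and $q$, then coordinate $i$ of the adjusted version of their midpoint is at most
\begin{equation}\label{eq:mid}
\frac{p_i+q_i}{2}-\frac{\kappa}{8}\big(\sqrt{p_i}-\sqrt{q_i}\big)^2.
\end{equation}
To see this, write $p_i,q_i=m(1\pm t)$. The binomial series gives $\frac12((1+t)^{1-\kappa}+(1-t)^{1-\kappa})\le1-\kappa t^2/4$. Raising the left side to the power $1/(1-\kappa)$ does not increase it, and $mt^2\ge\frac12(\sqrt{p_i}-\sqrt{q_i})^2$.

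A \emph{plain step} is a uniformly random vector in $\{\pm1\}^n$. A \emph{lazy step} has independent coordinates, equal to $2$ and $-2$ with probability $\sigma/2$ each and to $0$ otherwise. Let $\Geom(g)$ give probability $g(1-g)^j$ to each integer $j\ge0$. The \emph{noise} $\zeta$ is the sum of $k'$ lazy steps and $k+\ell$ plain steps, where $k'\sim\Geom(\sigma\gamma)$, $k\sim\Geom(\gamma)$, and everything is independent. The generating function of $\Geom(g)$ is $s\mapsto g/(1-(1-g)s)$. It follows that $\E e^{ta\zeta_i}=O(1)$ for $|t|\le\Lambda^3/4$, and that
\begin{equation}\label{eq:noise}
\E e^{a\zeta_i}=1+O(\Lambda^{-6}),\qquad \Pr[a|\zeta_i|>1/\Lambda]\le\tau.
\end{equation}

Let $\xi$ be plain step number $k+1$. The \emph{slope} of a rule at $u\in\Z^n$ is
\[
s_i(u)=\E\big[e^{a\zeta_i}(\xi_i-\tanh a)\,p_i(u+\zeta)\big].
\]
As we verify in Lemma~\ref{lem:local}, this is a discrete derivative of agent $i$'s smoothed allocation with respect to its own cost. Positive slopes are the ones we want to remove.

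\subsection{The improvement step}

We first describe the idea. Suppose that many agents have positive slope, and that we are given a noisy version $z$ of an unknown point $u$. Perturb the costs of these agents at random and consult the rule at the perturbed point. The rule tends to select agents whose costs we overstated, so its answer is cheaper than it appears, by an amount of order $a^2$. This improves the rule at $z$, provided that the score at the perturbed point is no worse.

That proviso is the main difficulty. In high dimension, the perturbed point is far from typical for the noise, and the rule may be much worse there. We therefore choose the perturbation by Glauber dynamics on a small cube containing $z$, using essentially the score as the energy. The position of $z$ in this cube is almost uniformly distributed, so its entropy can hardly rise. Since free energy cannot increase, the energy can hardly rise either. The dynamics might still fail to move, by being trapped at a sharp local minimum. To exclude this, we smooth the energy and allow the smoothing to be reduced at a price. A sharp minimum then yields an improvement by itself.

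For $z,z'\in\Z^n$, let
\[
G_i(z,z')=w_i(z')\,\frac{z_i'-z_i}{\ell}\,\big(p_i(z')-p_i(z)\big).
\]
Given a rule $x$ and a point $z$, the \emph{ideal improvement step} proceeds as follows.

\begin{enumerate}
\item Draw $k''\sim\Geom(\gamma)$ and take a walk $z^{(0)}=z,z^{(1)},\dots,z^{(k''+\ell)}$ of plain steps. Put $z^+=z^{(1)}$, $\xi=z^+-z$, $z^*=z^{(\ell)}$ and $p^*=p(z^*)$.

\item For each $i$, show the learner the numbers $G_i(z^{(j\ell)},z^{(j\ell+\ell)})$ for $j=\lfloor k''/\ell\rfloor,\dots,2,1$, in this order. Let $d_i$ be its next output.

\item Draw $j$ uniformly from $\{1,\dots,5\Lambda\}$ and put $\omega=2^{-j}f(z^*)$. Form a set $C$ by including each agent with $\omega<w_i(z^*)p_i^*\le2\omega$ independently with probability $d_i$. Let $N=|C|$. Define the \emph{price} $\pi=aN\omega$ and the \emph{temperature} $\theta=\omega\Lambda^{-13}$.

\item For $y'\in\{\pm1\}^n$, let
\[
U(y')=w(z^+-y')\cdot\big(p(z^+-y')-p^*\big).
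\]
For $y\in\{\pm1\}^C$ and $t\in[0,\sigma]$, a \emph{$t$-copy} of $y$ is obtained by extending $y$ by $\xi$ outside $C$, and then flipping signs independently, with probability $t$ in $C$ and $\sigma$ outside $C$. Let $V_t(y)$ be the expectation of $U$ at a $t$-copy of $y$. The \emph{energy} of $y$ is
\[
V(y)=\min_{0\le t\le\sigma}\big[V_t(y)+\pi(\sigma-t)\big],
\]
and $t(y)$ denotes the largest minimizer.

\item Start from $y^0=\xi_C$ and make $\Lambda N$ moves, obtaining $y^1,\dots,y^{\Lambda N}$. A move from $y$ picks $i\in C$ uniformly and flips it with probability $1/(1+e^{\Delta_i(y)/\theta})$, where $\Delta_i(y)$ is the increase in $V$ caused by the flip.

\item The \emph{candidates} are $z$, $z^*$, and, for each $0\le m\le\Lambda N$, the point $z^+-y'$ for one $t(y^m)$-copy $y'$ of $y^m$. Among the midpoints $\frac12(x(z)+x(z'))$ with $z'$ a candidate, return one with the lowest score at $z$.
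\end{enumerate}

Since $z$ is a candidate, the score at $z$ does not increase. The step is ideal only in that it uses exact expectations and an unbounded walk.

\begin{lemma}\label{lem:implement}
There is an \emph{implemented improvement step} that uses $e^{O(\Lambda)}$ operations and evaluations of $x$ and never increases the score. For each $z$, it can be coupled with the ideal step so that, with probability at least $1-e^{-\Lambda}$, its score is no higher than that of the ideal step.
\end{lemma}

\begin{proof}
Return $x(z)$ if $k''>e^\Lambda$, which has probability less than $e^{-2\Lambda}$. Let $\beta=\beta(w(z^*))$. Every feasible set contains an agent whose cost at $z^*$ is at least $\beta$. Some such agent has $x_i(z^*)\ge1/n$, so $f(z^*)\ge\beta/n^2$. Since $\A$ is an $n$-approximation, $|U|\le4n^2\beta\le e^{8\Lambda}\omega$. The expression defining $V$ is therefore $e^{10\Lambda}\omega$-Lipschitz in $t$.

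Use a grid of spacing at most $e^{-16\Lambda}$ for $t$, with $e^{O(\Lambda)}$ samples at each grid point. This estimates $V(y)$ to within $e^{-5\Lambda}\omega$, except with probability $e^{-5\Lambda}$. Each of the at most $\Lambda n$ moves can then be coupled with the ideal move with failure probability at most $e^{-4\Lambda}$.

For each $m$, include as candidates a $t$-copy of $y^m$ for every grid point $t$. The copy at the grid point nearest to $t(y^m)$ can be coupled with the ideal copy with failure probability at most $ne^{-16\Lambda}$. If nothing fails, all ideal candidates are included. A union bound finishes the proof. \qed
\end{proof}

\subsection{Rules that cannot be improved}

The next lemma is the main technical result of the paper.

\begin{lemma}\label{lem:main}
Fix a rule and a point $u$. Let $z$ be $u$ plus $k'\sim\Geom(\sigma\gamma)$ lazy steps and $k\sim\Geom(\gamma)$ plain steps. If the implemented step lowers the score at $z$ by at most $a^3M(u)$ in expectation, then
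\[
\sum_iw_i(u)\max\{s_i(u),0\}=O(a\Lambda^{-3})\,M(u).
\]
\end{lemma}

\begin{proof}
Measure all costs in units of $M(u)$, so that $\E M(z)\le2$. We analyze the ideal step. By Lemma~\ref{lem:implement}, its expected improvement is at most $2a^3$.Let $Z_0$ be $u$ plus the lazy steps, and let $Z_0,Z_1,\dots$ be an infinite walk of plain steps. We take $z=Z_k$ and $z^{(j)}=Z_{k+j}$, so that $z^*=u+\zeta$. Abbreviate $p=p(z)$, $w=w(z)$, $w^+=w(z^+)$ and $w^*=w(z^*)$. An agent's costs at $z$, at $z^+$ and at all candidates agree up to a factor $1+O(a\ell)$. Also $N\omega\le f(z^*)\le2M(z)$.

We use three relations. For random nonnegative vectors $q,q'$, let
\[
D(q,q')=\Big(\E\sum_iw_i\big(\sqrt{q_i}-\sqrt{q_i'}\big)^2\Big)^{1/2}.
\]
This satisfies the triangle inequality. With $\delta=|\sqrt{q_i}-\sqrt{q_i'}|$ we have $|q_i-q_i'|\le2\sqrt{q_i}\,\delta+\delta^2$. So by Cauchy--Schwarz, for any random multipliers $g_i$ with $|g_i|\le g$,
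\begin{equation}\label{eq:cs}
\E\sum_iw_i|g_i|\,|q_i-q_i'|\le2\Big(\E\sum_iw_iq_ig_i^2\Big)^{1/2}D(q,q')+g\,D(q,q')^2.
\end{equation}
Next, if $q$ is the adjusted allocation at a candidate, then \eqref{eq:mid} and the bound on the improvement give
\begin{equation}\label{eq:opt}
\E\,w\cdot(q-p)\ge\frac\kappa4D(p,q)^2-4a^3.
\end{equation}
Finally, $e^{-a\xi_i}-e^{-ay_i'}=(y_i'-\xi_i)\sinh a$ for signs $\xi_i,y_i'$. Hence, for $q=p(z^+-y')$,
\begin{equation}\label{eq:id}
w\cdot(q-p)=U(y')-U(\xi)-\sinh a\sum_iw_i^+(\xi_i-y_i')(q_i-p_i^*).
\end{equation}

\paragraph{Step 1: $p$ is close to $p^*$.}
We have
\[
w\cdot(p^*-p)=f(z^*)-f(z)-(w^*-w)\cdot p-(w^*-w)\cdot(p^*-p).
\]
Since $k$ is geometric and $f\ge0$, we get $\E f(z^*)\le(1-\gamma)^{-\ell}\E f(z)$. The increment $z^*-z$ is independent of $z$ and has mean zero, so $\E(w^*-w)\cdot p\ge0$ by convexity. To the last term we apply \eqref{eq:cs} with $g_i=w_i^*/w_i-1$, which is independent of $z$, is $O(a\ell)$ in absolute value, and has second moment $O(a^2\ell)$. Writing $D=D(p,p^*)$, we obtain from \eqref{eq:opt} that
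\[
\frac\kappa4D^2\le O(\ell\gamma)+O(a\sqrt\ell)\,D+O(a\ell)\,D^2.
\]
Thus $D=O(\sqrt{\ell\gamma/\kappa}+a\sqrt\ell/\kappa)$, which gives
\begin{equation}\label{eq:pstar}
D(p,p^*)\le a\Lambda^{21}.
\end{equation}

\paragraph{Step 2: the energy barely changes.}
Let $\cS$ consist of $k$, $k''$, $Z_0$, the walk from $z^*$ onward, the random choices that form $C$, and the entire walk in the coordinates outside $C$. The set $C$ depends on the walk only from $z^*$ onward. So given $\cS$, the coordinates in $C$ perform independent walks conditioned on their positions at times $0$ and $k+\ell$. Given $\cS$ and $z^+$, the function $V$ is fixed, and the signs $\xi_i$ for $i\in C$ are independent with means $(z_i^+-Z_{0,i})/(k+1)$.

Put $\lambda=\|z^+-Z_0\|_\infty/(k+1)$. Hoeffding's inequality and a union bound give $\E[\lambda^4\mid k]=O(\Lambda^2/(k+1)^2)$. Moreover $\E[w_i^2\mid k]=O(w_i(u)^2e^{2a^2k})$. Applying Cauchy--Schwarz to each term of $M(z)$, we find
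\begin{equation}\label{eq:bias}
\E[\lambda^2M(z)]\le O(\Lambda)\sum_{j\ge0}\frac{\gamma e^{-\gamma j/2}}{j+1}=O\big(\Lambda\gamma\ln(1/\gamma)\big)\le a^2\Lambda^8.
\end{equation}
In particular, $\E[\lambda M(z)]=O(a\Lambda^4)$.

We first bound the initial energy. If $y'$ is a $\sigma$-copy of $\xi_C$, then $z'=z^+-y'$ is $z$ plus an independent lazy step, so $\E f(z')\le(1-\sigma\gamma)^{-1}\E f(z)$. Moreover,
\[
\E[U(y')-U(\xi)]=\E[f(z')-f(z)]-2\sigma\sinh a\ \E\sum_iw_i^+p_i^*\xi_i.
\]
Conditioning on $k$, $Z_0$, $z^+$ and $z^*$ shows that the last expectation has absolute value $O(\E[\lambda M(z)])$. Since $V\le V_\sigma$, it follows that
\begin{equation}\label{eq:init}
\E V(y^0)\le\E U(\xi)+O(\sigma a^2\Lambda^6).
\end{equation}

Now let $m$ be either $\Lambda N$ or an independent uniform element of $\{0,\dots,\Lambda N-1\}$, with $m=0$ if $N=0$. Condition on $\cS$, $z^+$ and $m$. Each move preserves the distribution proportional to $e^{-V/\theta}$. By data processing, relative entropy with respect to this distribution does not increase. Equivalently, the free energy $\E V(y^j)-\theta H(y^j)$ is nonincreasing in $j$. We have $H(y^m)\le N\ln2$ and $H(y^0)\ge N(\ln2-\lambda^2)$, so the expected energy rises by at most $\theta N\lambda^2$. Removing the conditioning and using \eqref{eq:bias} and \eqref{eq:init}, we get
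\begin{equation}\label{eq:up}
\E V(y^m)\le\E U(\xi)+O(a^2\Lambda^{-5}).
\end{equation}

For a lower bound, let $y'$ be the copy of $y^m$ used as a candidate, and put $q=p(z^+-y')$ and $D=D(p,q)$. By \eqref{eq:cs} and \eqref{eq:pstar}, the last term of \eqref{eq:id} has expected absolute value $O(a)(D+D^2+a\Lambda^{21})$. Hence \eqref{eq:opt} yields $\E U(y')\ge\E U(\xi)+\frac\kappa8D^2-O(a^2\Lambda^{21})$. By the definition of $V$,
\begin{equation}\label{eq:down}
\E V(y^m)\ge\E U(\xi)+\frac\kappa8D(p,q)^2+\E\big[\pi(\sigma-t(y^m))\big]-O(a^2\Lambda^{21}).
\end{equation}
Comparing \eqref{eq:up} with \eqref{eq:down} gives
\begin{equation}\label{eq:close}
D(p,q)=O(a\Lambda^{12}),\qquad \E\big[N\omega\,\one\{t(y^m)=0\}\big]=O(a\Lambda^{221}).
\end{equation}

\paragraph{Step 3: the dynamics forgets where it started.}
Let $h_i(y)=\tanh(\Delta_i(y)/2\theta)$, so that a chosen coordinate is flipped with probability $(1-h_i)/2$. Let $\eta(y)$ be the average of $h_i(y)^2$ over $i\in C$.

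Differentiating the product distribution of a $t$-copy shows that
\[
\sum_{i\in C}\big[V_t(y\text{ with }i\text{ flipped})-V_t(y)\big]=(1-2t)\,\frac{\partial}{\partial t}V_t(y).
\]
If $t(y)>0$, the derivative at $t=t(y)$ is at most $\pi$. Using this same $t$ to bound the energy of each neighbor of $y$, we get $\sum_{i\in C}\Delta_i(y)\le\pi$. Since $\Delta_ih_i\ge2\theta h_i^2$, the expected change of energy in a move from $y$ is
\[
\frac1N\sum_{i\in C}\Delta_i\,\frac{1-h_i}2\le\frac{\pi}{2N}-\theta\eta(y).
\]
If $t(y)=0$, the same change is at most $\theta\le2\theta-\theta\eta(y)$, because $s/(1+e^s)\le1$ for all real $s$.

Sum these inequalities over all moves and multiply by $\omega/\theta=\Lambda^{13}$. By \eqref{eq:init} and \eqref{eq:down}, the total expected decrease in energy is $O(a^2\Lambda^{21})$. So by \eqref{eq:close}, the quantity $B=\sum_{j<\Lambda N}\eta(y^j)$ satisfies
\begin{equation}\label{eq:fair}
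\E[\omega B]=O(a^2\Lambda^{34}+a\Lambda^{14}+a\Lambda^{222})\le\sqrt\sigma.
\end{equation}

From now on, $y=y^{\Lambda N}$ is the final state, $y'$ is its copy, $Y=z^+-y'$ and $q=p(Y)$. We add to $\cS$ the flips that $y'$ makes outside $C$, which are independent of everything else.

Condition on $\cS$, $z^+$, $\xi$ and the sequence of chosen coordinates. Compare the dynamics with the process that flips each chosen coordinate with probability $1/2$. The relative entropy between the two is, on average, at most the expectation of $B$. The second process ends uniformly distributed on the coordinates that were chosen, and a coordinate is never chosen with probability at most $e^{-\Lambda}$. By data processing, given $\cS$,
\[
H(y\mid z^+,\xi)\ge N\ln2-Ne^{-\Lambda}-\E[B\mid\cS].
\]
Passing from $y$ to $y_C'$ loses at most the entropy of the flips, which is at most $2N\sqrt\sigma$. Therefore, still given $\cS$, the deficit $R=2N\ln2-H(\xi_C,y_C'\mid z^+)$ is at most $\E[N\lambda^2+B\mid\cS]+3N\sqrt\sigma$. By \eqref{eq:bias} and \eqref{eq:fair},
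\begin{equation}\label{eq:deficit}
\E[\omega R]=O(\sqrt\sigma).
\end{equation}

\paragraph{Step 4: the agents in $C$ have small total slope.}
For $i\in C$, define
\[
\epsilon_i=\E[y_i'-\xi_i\mid\cS,Y]-\frac{z_i^*-Y_i}{\ell}\ \in[-3,3].
\]
We claim that
\begin{equation}\label{eq:posterior}
\E\Big[\sum_{i\in C}|\epsilon_i|\ \Big|\ \cS\Big]\le5\sqrt{NR}+2N\,\E[\lambda\mid\cS].
\end{equation}
Fix $\cS$. Let $P$ be the law of $(z_i^+,\xi_i,y_i')_{i\in C}$. Let $Q$ have the same law for $z_C^+$, with all $2N$ signs uniform and independent of it and of each other. Then $Q$ is a product over $i\in C$, and $P$ has relative entropy $R$ with respect to $Q$. Conditioned on $Y_C$, the law $Q$ is still a product, and the expected relative entropy is still at most $R$. Put $\mu_i(Y_i)=\E_Q[y_i'\mid Y_i]$. Since $y_i'-\xi_i\in[-2,2]$, we have
\[
\sum_{i\in C}\E_P\big|\E_P[y_i'-\xi_i\mid Y]-\mu_i(Y_i)\big|\le4\sqrt{NR/2}.
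\]

It remains to compare $\mu_i(v)$ with $\nu_i(v)=(z_i^*-v)/\ell$. The $\ell$ steps from $z$ to $z^*$ are exchangeable, so $\E_P[\xi_i\mid z_i]=\nu_i(z_i)$, where $z_i=z_i^+-\xi_i$. The $Q$-law of $(z_i^+,y_i')$ is within total variation distance $\E[\lambda\mid\cS]/2$ of the $P$-law of $(z_i^+,\xi_i)$. With $\phi=\mathrm{sign}(\mu_i-\nu_i)$, it follows that
\[
\E_Q|\mu_i(Y_i)-\nu_i(Y_i)|=\E_Q\big[\phi(Y_i)(y_i'-\nu_i(Y_i))\big]\le2\,\E[\lambda\mid\cS].
\]
Replacing $Q$ by $P$ on the left adds at most $2\sqrt{NR/2}$ in total over $i\in C$. This proves \eqref{eq:posterior}. By \eqref{eq:deficit}, Cauchy--Schwarz and $w_i^*p_i^*\le2\omega$, we conclude that
\begin{equation}\label{eq:epsmall}
\E\sum_{i\in C}w_i^*p_i^*\epsilon_i^2=O(\sigma^{1/4}).
\end{equation}

Since $\E U(y')\le\E V(y)$, relations \eqref{eq:opt}, \eqref{eq:id} and \eqref{eq:up} give
\[
\E\sum_iw_i^+(\xi_i-y_i')(q_i-p_i^*)\le O(a\Lambda^{-5}).
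\]
We make five changes to the left side and bound the effect of each by \eqref{eq:cs}. Recall that $D(p,q)=O(a\Lambda^{12})$, and hence $D(p^*,q)=O(a\Lambda^{21})$. The quadratic term of \eqref{eq:cs} is always $O(a^2\Lambda^{42})$, and we omit it.
\begin{itemize}
\item Replace $w_i^+$ by $w_i^*$. The multipliers are $O(a\ell)$, so the error is $O(a^2\Lambda^{53})$.
\item Drop the terms with $i\notin C$. There $\xi_i\ne y_i'$ with probability $\sigma$, independently of $w$ and $p^*$. The error is $O(\sqrt\sigma\,a\Lambda^{21})$.
\item Replace $\xi_i-y_i'$ by $(Y_i-z_i^*)/\ell$. The other factors are determined by $\cS$ and $Y$, so we may condition on these, and the multipliers are the $\epsilon_i$. By \eqref{eq:epsmall}, the error is $O(\sigma^{1/8}a\Lambda^{21})=O(a\Lambda^{-4})$.
\item Replace $Y_i$ by $z_i$ in this new factor. The multipliers are $O(1/\ell)$, so the error is $O(a\Lambda^{-11})$.
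\item Replace $q_i$ by $p_i$. The quantity $(z_i-z_i^*)/\ell$ is independent of $w$ and $p$ and has second moment $1/\ell$. The error is $O(\ell^{-1/2}a\Lambda^{12})=O(a\Lambda^{-4})$.
\end{itemize}
Writing $G_i=G_i(z,z^*)$, we have shown that $\E\sum_{i\in C}G_i\le O(a\Lambda^{-4})$.

Given the walk, an agent with $w_i^*p_i^*>2^{-5\Lambda}f(z^*)$ belongs to $C$ with probability $d_i/(5\Lambda)$. Over the remaining agents, $w_i^*p_i^*$ sums to at most $e^{-2\Lambda}f(z^*)$, so by \eqref{eq:cs} they contribute $O(a^2\Lambda^{42})$ to $\E\sum_i|G_i|$. Therefore
\begin{equation}\label{eq:guess}
\E\sum_id_iG_i\le O(a\Lambda^{-3}).
\end{equation}

\paragraph{Step 5: the learner finds the agents with positive slope.}
Let $K=k+k''$. Given $K$ and the infinite walk, $k$ is uniform on $\{0,\dots,K\}$. Split this set into residue classes $J$ modulo $\ell$. As $k$ runs through a class in decreasing order, the corresponding values of $d_i$ are the successive outputs of a single learner on the numbers $G_i(Z_j,Z_{j+\ell})$, $j\in J$. Apply Lemma~\ref{lem:learner} with $d=\one\{\E G_i>0\}$. This gives
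\[
\sum_i\max\{\E G_i,0\}\le\E\sum_id_iG_i+\sqrt2\ \E\,\frac1{K+1}\sum_{i,J}\Big(\sum_{j\in J}G_i(Z_j,Z_{j+\ell})^2\Big)^{1/2}.
\]

To bound the last term, put $F_{ij}=w_i(Z_j)p_i(Z_j)$ and
\[
\delta_{ij}=\sqrt{w_i(Z_j)}\,\big|\sqrt{p_i(Z_j)}-\sqrt{p_i(Z_{j+\ell})}\big|.
\]
Then $|G_i(Z_j,Z_{j+\ell})|\le4\sqrt{F_{ij}}\,\delta_{ij}+2\delta_{ij}^2$, and $\E\frac1{K+1}\sum_i\sum_{j\le K}\delta_{ij}^2=D(p,p^*)^2$. By Cauchy--Schwarz, the last term is $O(\sqrt\rho\,D(p,p^*)+D(p,p^*)^2)$, where
\[
\rho=\E\,\frac1{K+1}\sum_{i,J}\max_{j\in J}F_{ij}\le\E\big[f(z)\one\{k<\ell\}\big]+\E\sum_i|w_i^*p_i^*-w_ip_i|.
\]
Here we bounded each maximum by the first term of the sequence plus its total variation. By \eqref{eq:cs} and \eqref{eq:pstar}, $\rho=O(\ell\gamma+a\ell+a\Lambda^{21})=O(\Lambda^{-368})$. Together with \eqref{eq:guess}, this shows that $\sum_i\max\{\E G_i,0\}=O(a\Lambda^{-3})$.

Finally, exchangeability of the steps from $z$ to $z^*$ gives $\E G_i=\E[w_i^*\xi_i(p_i^*-p_i)]$. Since $\E[e^{a\xi_i}(\xi_i-\tanh a)]=0$ and $\xi$ is independent of all other steps,
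\[
w_i(u)s_i(u)=\E\big[w_i^*(\xi_i-\tanh a)(p_i^*-p_i)\big].
\]
Hence $\sum_i|w_i(u)s_i(u)-\E G_i|=O(a^2\Lambda^{21})$, and the lemma follows. \qed
\end{proof}

\subsection{Iterating the improvement step}

Draw $T$ independent random strings. Starting from $x^0$, let $x^{r+1}$ be the rule obtained by applying the implemented step to $x^r$, using string $r+1$ at every point. These rules are never tabulated. By recursion, $x^r(z)$ can be evaluated in time $e^{O(\Lambda T)}$, as an explicit average of $2^r$ answers of $\A$. Let $p^r$ be the adjusted allocation of $x^r$.

Choose $r$ uniformly from $\{0,\dots,T-1\}$. Let $\bar s(u)$ be the expected slope of $x^r$ at $u$, and let
\[
X_i(u)=\E\big[e^{a\zeta_i}p_i^r(u+\zeta)\big].
\]
Both expectations include $r$ and the random strings. We write $e_i$ for the $i$th unit vector and $t_+$ for $\max\{t,0\}$.

\begin{lemma}\label{lem:local}
For every $u\in\Z^n$ and every agent $i$,
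\begin{align}
\E\,x_i^r(u+\zeta)&\le e^{2/\Lambda}X_i(u)+2\tau,\label{eq:dom}\\
w(u)\cdot X(u)&\le(1+O(1/\Lambda))\,M(u),\label{eq:cost}\\
X_i(u+2e_i)-X_i(u)&\le2\,\bar s_i(u)_++2\,\bar s_i(u+2e_i)_+,\label{eq:diff}\\
\sum_jw_j(u)\,\bar s_j(u)_+&=O(a\Lambda^{-3})\,M(u).\label{eq:slope}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:dom} follows from \eqref{eq:distort} and \eqref{eq:noise}. The left side of \eqref{eq:cost} is the expected score at $u+\zeta$, which is at most $\E M(u+\zeta)$.

For \eqref{eq:diff}, fix $u_{-i}$ and regard $X_i$ and $\bar s_i$ as functions of $v=u_i$. Let
\[
\phi(v)=\E\big[e^{a(\zeta_i-\xi_i)}p_i^r\big((v,u_{-i})+\zeta-\xi_ie_i\big)\big].
\]
Averaging over $\xi_i$, we obtain
\[
X_i(v)=\frac{e^a\phi(v+1)+e^{-a}\phi(v-1)}2,\qquad \bar s_i(v)=\frac{\phi(v+1)-\phi(v-1)}{2\cosh a}.
\]
So $X_i(v+2)-X_i(v)=\cosh a\,\big(e^a\bar s_i(v+2)+e^{-a}\bar s_i(v)\big)$, which implies \eqref{eq:diff}.

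For \eqref{eq:slope}, take $z$ as in Lemma~\ref{lem:main}. The $T$ improvements at $z$ are nonnegative and sum to at most $M(z)$. By Markov's inequality, the random rule $x^r$ violates the hypothesis of Lemma~\ref{lem:main} with probability at most $2/(Ta^3)=2a^2$. Every rule satisfies $\sum_jw_j(u)|s_j(u)|=O(M(u))$, directly from the definition. The claim follows from Lemma~\ref{lem:main} and the convexity of $t\mapsto t_+$. \qed
\end{proof}

\section{Positive Results}\label{sec:positive}

In this section, we turn Lemma~\ref{lem:local} into a truthful mechanism.

\subsection{Large changes of a bid}

Lemma~\ref{lem:local} says that at every input, the agents with positive slope account for little cost. This is not yet enough, because an agent might become one of these exceptions precisely when it raises its bid. We therefore raise a few bids at random ourselves, with probabilities small enough that expected costs hardly change. An agent who has raised its bid then looks like a typical agent in the perturbed input.

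Let $L=10\Lambda/a$, so that $e^{-2aL}=\tau$. Let $J$ have independent coordinates with $\Pr[J_i=j]=e^{-2aj}/(2\Lambda L)$ for $1\le j\le2L$, and with the remaining probability on $0$. Define
\[
\bar x(u)=\E\,x^r(u+2J+\zeta).
\]

\begin{lemma}\label{lem:global}
For every $u\in\Z^n$, there is a vector $g\ge0$ such that
\begin{enumerate}
\item $\bar x_i(u+2je_i)\le g_i+3\tau$ for all $i$ and all integers $0\le j\le L$;
\item $w(u)\cdot g\le(1+O(1/\Lambda))\,w(u)\cdot b$ for every majorant $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde u=u+2J$ and
\[
g_i=e^{2/\Lambda}\,\E\Big[X_i(\tilde u)+4\sum_{j'=0}^{2L}\bar s_i(u_i+2j',\tilde u_{-i})_+\Big].
\]
If $J_i\le L$ and $j\le L$, then summing \eqref{eq:diff} shows that $X_i(\tilde u+2je_i)$ is at most the expression in brackets. Since $\Pr[J_i>L]\le\tau$, the first claim follows from \eqref{eq:dom}.

For the second claim, note that $w(u)\le w(\tilde u)$ and $\E M(\tilde u)\le(1+1/\Lambda)M(u)$. By \eqref{eq:cost}, the terms $X_i(\tilde u)$ contribute at most $(1+O(1/\Lambda))M(u)$ to $w(u)\cdot g$. For every $0\le j'\le2L$ we have $2\Lambda L\Pr[J_i=j']e^{2aj'}\ge1$, and $J_i$ is independent of $J_{-i}$. So the remaining terms contribute at most
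\[
O(\Lambda L)\ \E\sum_iw_i(\tilde u)\,\bar s_i(\tilde u)_+=O(\Lambda L\cdot a\Lambda^{-3})\,M(u)=O(1/\Lambda)\,M(u),
\]
where we used \eqref{eq:slope}. \qed
\end{proof}

\subsection{Covering environments}

\begin{theorem}\label{thm:general}
For every $\eps\in(0,1)$, there is a transformation $\T$, using membership queries to $\F$ and running in time $\exp((\log n+1/\eps)^{O(1)})$, with the following property. For every covering environment and every algorithm $\A$, the allocation rule $\T(\A)$ is monotone, and its expected cost at each input $c$ is at most $(1+\eps)\,c\cdot b$ for every majorant $b$ of $\A$.
\end{theorem}

Since supersets are feasible, we can select each agent with the largest probability that it would receive at any higher bid. This makes the rule exactly monotone, even when the probabilities come from a sample, and Lemma~\ref{lem:global} bounds the extra cost. The bottlenecks allow us to confine attention to a bounded range of bids.

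\begin{proof}
Let $\Lambda$ be a sufficiently large integer of order $\ln n+1/\eps$. Write $\beta(u)$ and $\beta_i(u)$ for the bottlenecks at $w(u)$. Call agent $i$ \emph{cheap} at $u$ if $w_i(u)\le e^{-8\Lambda}\beta_i(u)$, and \emph{expensive} if $w_i(u)>e^{12\Lambda}\beta_i(u)$. To \emph{clean} a feasible set at $u$ means to replace it by the threshold set if it contains an expensive agent. The threshold set contains no expensive agent.

Given $c$, the transformation proceeds as follows.
\begin{enumerate}
\item Round down to the point $u\in(2\Z)^n$ with $w_i(u)\le c_i<e^{2a}w_i(u)$ for all $i$.
\item Independently of $c$, draw $\lceil(L+1)^2/\tau^2\rceil$ independent samples of $r$, the random strings, $J$ and $\zeta$. For any point $u'$, define a distribution on $\F$ by picking a sample uniformly, drawing a set from the explicit average $x^r(u'+2J+\zeta)$, and cleaning it at $u'$. Let $\hat x(u')$ be its vector of marginals.
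\item Put $y_i=1$ if $i$ is cheap and $y_i=0$ if $i$ is expensive. Otherwise, let $y_i$ be the maximum of $\hat x_i(u+2je_i)$ over the integers $j\ge0$ for which $i$ is not expensive at $u+2je_i$. All such $j$ are at most $L$.
\item Draw a set from the distribution at $u$. Add each missing agent $i$ with probability $(y_i-\hat x_i(u))/(1-\hat x_i(u))$, and return the result.
\end{enumerate}
We have $y\ge\hat x(u)$, so the last step is well defined. The output is feasible and contains $i$ with probability $y_i$. Since $\beta_i$ does not depend on $c_i$, the probability $y_i$ is nonincreasing in $c_i$ for every outcome of the sampling. The running time is $e^{O(\Lambda T)}$, as required.

It remains to bound the cost. For any point $u'$, the vector $n$ times the threshold set is a majorant, and it costs at most $n^2\beta(u')$ at $u'$. So Lemma~\ref{lem:global} and a union bound show that, for a random set with marginals $\bar x(u')$ and any $\Gamma>0$,
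\begin{equation}\label{eq:tail}
\Pr\big[\text{some member }i\text{ has }w_i(u')>\Gamma\beta(u')\big]\le2n^2/\Gamma+3n\tau.
\end{equation}
In particular, cleaning changes the set with probability at most $3e^{-10\Lambda}$.

Let $g$ be given by Lemma~\ref{lem:global} at $u$, and abbreviate $w=w(u)$, $\beta=\beta(u)$ and $\beta_i=\beta_i(u)$. We claim that every agent satisfies
\begin{equation}\label{eq:agent}
w_i\,\E y_i\le w_ig_i+5e^{-2\Lambda}\beta.
\end{equation}

Suppose first that $\beta_i>e^{6\Lambda}\beta$. Then $i$ is in the threshold set, so $w_i\le\beta$. Every feasible set without $i$ has a member of cost at least $\beta_i$. By \eqref{eq:tail}, $g_i\ge\bar x_i(u)-3\tau\ge1-3e^{-4\Lambda}$, and \eqref{eq:agent} follows.

Suppose next that $\beta_i\le e^{6\Lambda}\beta$. If $i$ is cheap, then $w_i\le e^{-2\Lambda}\beta$, and if $i$ is expensive, then $y_i=0$. In both cases \eqref{eq:agent} holds. Otherwise $w_i\le e^{18\Lambda}\beta$. Each of the at most $L+1$ numbers whose maximum is $y_i$ has standard deviation at most $\tau/(L+1)$. So $\E y_i$ exceeds the largest of their expectations by at most $\tau$. Cleaning at $u+2je_i$ can add agent $i$ only if $i$ is in the threshold set there, which requires $w_i\le\beta_i$. Therefore
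\[
w_i\,\E y_i\le w_i(g_i+4\tau)+3e^{-10\Lambda}\beta_i\le w_ig_i+(4e^{-2\Lambda}+3e^{-4\Lambda})\beta.
\]
This proves \eqref{eq:agent}.

Sum \eqref{eq:agent} over the agents, and use $\beta\le w\cdot\A(w)\le w\cdot b$ together with $w\le c\le e^{2a}w$. The expected cost is at most $(1+O(1/\Lambda))\,c\cdot b\le(1+\eps)\,c\cdot b$. \qed
\end{proof}

Our main result is now immediate.

\begin{theorem}\label{thm:cover}
Let $\eps\in(0,1)$. Given only black-box access to a deterministic $\alpha$-approximation algorithm for a covering environment, one can implement, in time $\exp((\log n+1/\eps)^{O(1)})$, a truthful-in-expectation mechanism whose expected cost is at most $(1+\eps)\,\alpha\,\OPT(c)$ at every input $c$.
\end{theorem}

\begin{proof}
The algorithm answers the membership queries. Apply Theorem~\ref{thm:general} with $b$ equal to $\alpha$ times an optimal set for $c$.

For the payments, fix the samples. If $\beta_i<\infty$, then $y_i$ is a nonincreasing step function of $c_i$ that has $O(L)$ steps and is eventually zero. The payment formula can therefore be evaluated within the same time bound. If $\beta_i=\infty$, then agent $i$ is in every feasible set, and any fixed payment is truthful. \qed
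\end{proof}

When no agent is in every feasible set, these payments also give every truthful agent nonnegative expected utility.

\subsection{Downward-closed environments}\label{sec:dc}

Finally, we return to welfare. In this subsection $\F\subseteq\{0,1\}^n$ is downward-closed, agent $i$ has a value $v_i>0$, and $\OPT(v)=\max_{S\in\F}v\cdot S$.

\begin{theorem}\label{thm:welfare}
Let $\eps\in(0,1)$. Given membership queries to a downward-closed $\F\subseteq\{0,1\}^n$ and black-box access to a deterministic algorithm with $w\cdot\A(w)\ge\OPT(w)/\alpha$ for all $w\ge0$, one can implement, in time $\exp((\log n+1/\eps)^{O(1)})$, a truthful-in-expectation mechanism whose expected welfare at every input $v$ is at least $\OPT(v)/\alpha-\eps\sum_iv_i$.
\end{theorem}

\begin{proof}
If all agents can be served together, serve them. Otherwise the complements of the feasible sets form a covering environment, and $\one-\A$ is an algorithm for it. Apply Theorem~\ref{thm:general} with $c=v$, and serve the agents who are not selected. Each agent's probability of service is nondecreasing in its value. For fixed samples it is a step function with $O(L)$ steps, so Myerson's payments \cite{Mye81} can be computed.

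If $S$ is optimal for $v$, then $b=\one-S/\alpha$ is a majorant of $\one-\A$. The expected welfare is therefore at least
\[
\sum_iv_i-(1+\eps)\Big(\sum_iv_i-\frac{\OPT(v)}\alpha\Big)\ge\frac{\OPT(v)}\alpha-\eps\sum_iv_i,
\]
as claimed. \qed
\end{proof}

If the agents can be covered by $\chi$ feasible sets, then $\sum_iv_i\le\chi\,\OPT(v)$. Running the transformation with $\eps/(\alpha\chi)$ in place of $\eps$ then gives expected welfare at least $(1-\eps)\OPT(v)/\alpha$. This takes quasi-polynomial time whenever $\alpha$ and $\chi$ have known polylogarithmic bounds, as for independent sets in graphs of polylogarithmic degree.

For general downward-closed environments, the obstacle is the random increase $J$. In a covering problem it can change the optimum only slightly in expectation, because the optimal cost is concave in the input. The optimal welfare is convex, and a few inflated bids from a large population may displace the true optimum entirely. Whether the welfare ratio can nevertheless be preserved remains open, as does the existence of a polynomial-time version of Theorem~\ref{thm:cover}.

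\end{document}
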